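\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\tv}{\tilde v}

\title{Exact Glosten Milgrom equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the continuous time Glosten Milgrom model with a strategic insider has an exact equilibrium, at a fixed order size, when the asset value has a general bounded distribution. For the usual Markovian pricing rules, assumed absolutely continuous in time, an equilibrium exists if and only if the value is Bernoulli. For history dependent prices we prove two existence theorems. First, an exact equilibrium exists for every bounded distribution, order size and noise intensity, provided that the insider pays an arbitrarily small positive cost per order, orders carry a public randomizing label, and she may send several orders at one instant. Second, with none of these three changes, an exact equilibrium exists for every three point distribution whose mean differs from its middle value, and for some more general distributions, when the noise intensity is small.
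\end{abstract}

\maketitle

\section{Introduction}

In the model of Glosten and Milgrom \cite{GM}, a competitive market maker fills orders one at a time, each at the conditional expectation of the asset value. The informed traders in that model do not act strategically; see \cite{KR} for a continuous time version. Back and Baruch \cite{BB} replace them by a single insider who, as in Kyle \cite{Kyle}, times her orders so as to maximize her profit. Noise orders arrive at Poisson times.

With Brownian noise, Back \cite{Back} constructs an equilibrium for general distributions of the asset value $\tv$. With Poisson noise, exact equilibria have to our knowledge been found only for Bernoulli $\tv$. They are computed numerically in \cite{BB}, and constructed by \c{C}etin and Xing \cite{CX} for an insider who may cancel a noise order by taking its other side. Li and Xing \cite{LX} take up the case of more than two values, a problem which they trace to Cho \cite{Cho}. They show that the usual verification argument breaks down for the natural pricing rule, and they construct strategies whose loss vanishes with the order size. This leaves open whether an exact equilibrium exists at a given order size.

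We give three answers for bounded $\tv$. Theorem \ref{thm:markov} shows that the failure found in \cite{LX} is not caused by the choice of pricing rule or strategy. If the price is a Markovian function of time and total demand, absolutely continuous in time, then an equilibrium exists exactly when $\tv$ takes two values.

Theorem \ref{thm:main} gives an exact equilibrium with history dependent prices for \emph{every} bounded distribution, discrete or not, and every noise intensity. It applies whether or not noise orders can be canceled. It needs three changes to the market: the insider pays a positive cost per order, which can be arbitrarily small; orders carry a public label which randomizes the quotes; and several orders may be placed at one instant. Prices remain conditional expectations, and no bound is placed on the insider's trading speed.

Theorem \ref{thm:thin} makes none of these changes. In the market of \cite{CX,LX}, with only the Markov restriction removed, it gives exact equilibria for a class of distributions with three or more values when noise trading is thin. We do not obtain existence in that unchanged market for all distributions and all intensities.

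The proof of Theorem \ref{thm:main} borrows from the theory of dynamic games. Public randomization is used to obtain existence by Harris, Reny and Robson \cite{HRR} and, in continuous time, by Levy \cite{Levy}. Successive moves at one instant appear in \cite{SS}, and continuation values serve as state variables in \cite{APS}. Our finite approximating games are solved by Kakutani's theorem, as the discrete Kyle games are in \cite{KL}.

Section \ref{sec:results} states the results, and Section \ref{sec:markov} proves Theorem \ref{thm:markov}. Sections \ref{sec:limits} and \ref{sec:construction} prove Theorem \ref{thm:main}. Section \ref{sec:thin} proves Theorem \ref{thm:thin}.

\section{Main results}\label{sec:results}

\subsection{The model}\label{sec:model}
We use the market of \cite{CX,LX}. The value $\tv$ is bounded and not constant, has law $\mu$, and is announced at time $1$. After a change of units the order size is $1$, and the smallest and largest points in the support of $\mu$ are $0$ and $1$. Noise demand is $Z=Z^B-Z^S$, where $Z^B$ and $Z^S$ are Poisson processes with intensity $\beta>0$, independent of each other and of $\tv$. We call the realization of $\tv$ the insider's \emph{type}.

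\begin{defn}\label{def:adm}
An \emph{admissible strategy} consists of a filtration $\F^I$ and two adapted counting processes $X^B,X^S$ with unit jumps and no common jumps. The filtration satisfies the usual conditions, $\tv$ is $\F^I_0$-measurable, and $Z^B,Z^S$ are $\F^I$-Poisson processes. The processes $X^B,X^S$ are integrable and have $\F^I$-intensities.
\end{defn}

All strategies that we construct use only $\tv$, the noise orders and independent randomization. The market maker observes $Y=Z+X$, where $X=X^B-X^S$. A trade made at the time of a noise order \emph{cancels} it if the signs differ, and \emph{tops it up} if they agree.

\begin{defn}\label{def:price}
A \emph{pricing rule} assigns, in a measurable way, a price $p_t\in[0,1]$ to each $t$ and each path $(Y_s)_{s\le t}$. It is \emph{Markovian} if $p_t=p(Y_t,t)$, where
\begin{enumerate}[i)]
\item $p(\cdot,t)$ is strictly increasing for $t<1$;
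\item $p(-\infty,t)=0$ and $p(\infty,t)=1$ for $t\in[0,1]$;
\item $p(y,\cdot)$ is continuous on $[0,1]$ and locally absolutely continuous on $[0,1)$.
\end{enumerate}
\end{defn}

Condition iii) lies between the continuous differentiability required in \cite{CX} and the continuity required in \cite{LX}. The insider's profit is $\Pi=\int_0^1(\tv-p_t)\,dX_t$.

\begin{defn}\label{def:eq}
A pricing rule and an admissible strategy form an \emph{equilibrium} if $p_t=\E[\tv\,|\,\F^Y_t]$ for all $t$, and the strategy maximizes $\E[\Pi]$ given the pricing rule.
\end{defn}

As in \cite{CX,LX}, prices are not restricted on events of probability zero. In both existence theorems, certain orders which never occur in equilibrium are filled at the price $1$ if they are buys and $0$ if they are sells.

\subsection{Nonexistence of a Markovian equilibrium}

\begin{thm}\label{thm:markov}
Let $\beta>0$. An equilibrium with a Markovian pricing rule exists if and only if $\mu$ is carried by $\{0,1\}$.
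\end{thm}

\begin{rem}
The negative result of \cite{LX} concerns one pricing rule, of the form
\begin{equation}\label{eq:harm}
p(y,t)=\E[P(y+Z_{1-t})].
\end{equation}
Under such a rule an intermediate type always prefers to wait, because noise may move demand in her direction and save her the spread. The main work in Theorem \ref{thm:markov} is to show that every Markovian equilibrium satisfies \eqref{eq:harm}.
\end{rem}

\subsection{Equilibrium for general distributions}
We now describe the \emph{extended market}. An order is a triple $(s,\sigma,u)$ of a time $s\in[0,1]$, a sign $\sigma=\pm1$ and a label $u\in[0,1]$. One may think of $u$ as the venue to which the order is sent. Noise orders of the two signs form independent Poisson random measures with intensity $\beta\,ds\,du$. We put $\kappa=1$ if the insider may cancel noise orders, as in \cite{CX,LX}, and $\kappa=0$ if she may not, as in \cite{BB}.

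A strategy again includes a filtration in which $\tv$ is known at time $0$ and the noise remains Poisson. If $\kappa=1$, the insider decides on the arrival of each noise order whether to cancel it. She places her own orders at stopping times $S_1\le S_2\le\cdots$, with signs and labels of her choice. The strategy is admissible if their expected number is finite.

The market maker sees the \emph{tape}, which lists the uncanceled noise orders and the insider's own orders chronologically. At equal times a noise order comes first, followed by her orders in the sequence in which she placed them. A pricing rule is a pair of Borel functions with values in $[0,1]$. The last entry of a tape $\omega$ is filled at the price $q(\omega)$. When the tape is $\omega$, a noise order with time $s$ and label $u$ can be canceled at the price $p(\omega,s,u)$.

Fix a cost $c>0$. An own order of sign $\sigma$ earns $\sigma(\tv-q)-c$, and canceling a noise order of sign $\sigma$ earns $\sigma(p-\tv)$. Write $\omega^{(k)}$ for the first $k$ entries of the tape and $\omega_s$ for the tape at time $s$.

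\begin{defn}\label{def:ext}
A pricing rule and an admissible strategy form an \emph{equilibrium of the extended market} if
\begin{enumerate}[i)]
\item for each $k$, $q(\omega^{(k)})=\E[\tv\,|\,\omega^{(k)}]$ on the event that there is a $k$-th entry;
\item $p(\omega_s,s,u)=\E[\tv\,|\,\omega_s]$ a.s., for almost all $(s,u)$;
\item the strategy maximizes expected profit among all admissible strategies.
\end{enumerate}
\end{defn}

\begin{thm}\label{thm:main}
For every bounded distribution $\mu$, every $\beta>0$, every $c>0$ and $\kappa\in\{0,1\}$, the extended market has an equilibrium.
\end{thm}

\begin{rem}
The equilibrium is built from limits of discrete time equilibria. Labels record fast oscillations of the quotes, and simultaneous orders record trades whose times merge. The cost is used only to bound the expected number of orders.
\end{rem}

\subsection{Equilibrium in thin markets}
We return to the market of Section \ref{sec:model}.

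\begin{thm}\label{thm:thin}
Let $\mu=\mu_0\delta_0+\mu_1\delta_1+\mu_M\rho$, where $\mu_0,\mu_1,\mu_M>0$ and $\rho$ is a probability measure on an interval $[m_0,m_1]\subset(0,1)$. Assume that $\E[\tv]\notin[m_0,m_1]$. Then there is $\beta_0>0$, depending on $\mu$, such that for $0<\beta<\beta_0$ an equilibrium in the sense of Definition \ref{def:eq} exists.
\end{thm}

This covers every three point distribution whose mean is not its middle value. By Theorem \ref{thm:markov}, the pricing rule cannot be chosen Markovian.

\section{Markovian prices force a Bernoulli distribution}\label{sec:markov}

Fix a Markovian rule and put $P=p(\cdot,1)$. Write $\nabla f(y)=f(y+1)-f(y)$ and $\Delta f(y)=\nabla f(y)-\nabla f(y-1)$. We regard a trade made together with a noise order as coming just after it. Every insider trade then moves demand across one edge $(y,y+1)$. It is a buy at $p(y+1,t)$ or a sale at $p(y,t)$.

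Call $V:\Z\times[0,1)\to[0,\infty)$ a \emph{majorant} for the type $v$ if it is right continuous and nonincreasing in time, the function $D=\nabla V+v$ satisfies
\begin{equation}\label{eq:grad}
p(y,t)\le D(y,t)\le p(y+1,t),
\end{equation}
and $\Lambda(y,dt)=-dV(y,t)-\beta\Delta V(y,t)\,dt$ is a nonnegative measure on $(0,1)$. Apply It\^o's formula to a majorant for $\tv$ and compensate the noise jumps. For every admissible strategy this gives
\begin{equation}\label{eq:verif}
\E[\Pi\,|\,\tv]=V(0,0)-\E\Big[V(Y_1,1-)+\int_{(0,1)}\Lambda(Y_t,dt)+\Xi\,\Big|\,\tv\Big].
\end{equation}
Here $\Xi\ge0$ is the sum of $p(y+1,t)-D(y,t)$ over the insider's buys and of $D(y,t)-p(y,t)$ over her sales, where $(y,y+1)$ is the edge crossed.

In the next four lemmas we assume that an equilibrium is given.

\begin{lem}\label{lem:value}
There are an interval $I\subset[0,1]$ with $\mu(I)=1$ and majorants $V_v$, $v\in I$, such that $D_v(y,t)$ is continuous and nondecreasing in $v$, and $\E[\Pi\,|\,\tv]=V_{\tv}(0,0)$. Consequently, almost surely,
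\begin{equation}\label{eq:slack}
\int_{(0,1)}\Lambda_{\tv}(Y_t,dt)=0,\qquad \Xi=0,\qquad V_{\tv}(Y_1,1-)=0.
\end{equation}
\end{lem}

\begin{proof}
Let $V^K_v$ be the value function when the insider may cancel, may not top up, and otherwise trades with intensity at most $K$ on each side. It is the unique solution in $\ell^\infty(\Z)$ of the Lipschitz differential equation
\[
-\partial_tV(y)=F_y\big(D(y),D(y-1)\big),\qquad V(\cdot,1)=0,
\]
where, with the time argument suppressed,
\[
F_y(a,b)=\beta\big[a\vee p(y)-b\wedge p(y)\big]+K\big(a-p(y+1)\big)^++K\big(p(y-1)-b\big)^+ .
\]
Since $F_y\ge0$, $V^K_v$ is nonincreasing in time. Taking differences gives
\[
-\partial_tD(y)=F_{y+1}\big(D(y+1),D(y)\big)-F_y\big(D(y),D(y-1)\big),\qquad D(\cdot,1)=v .
\]
The right side is nondecreasing in $D(y\pm1)$, so the comparison principle applies. The constants $0$ and $1$ are a subsolution and a supersolution. Hence $D^K_v$ lies in $[0,1]$ and is nondecreasing in $v$.

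Let $V_v$ be the increasing limit of $V_v^K$, and let $I=\{v:V_v(0,0)<\infty\}$. Optimality gives $\E[V_{\tv}(0,0)]\le\E[\Pi]<\infty$, so $\mu(I)=1$. For $v\in I$, $V_v$ is finite everywhere because $|\nabla V^K_v|\le1$. As a function of $v$ it is convex and lower semicontinuous, hence continuous on the interval $I$. As a function of time it is nonincreasing and lower semicontinuous, hence right continuous.

The time integrals of the two terms in $F_y$ containing $K$ are at most $V_v(y,0)$. This yields \eqref{eq:grad} for almost all $t$, and so for all $t<1$. Moreover $F_y(a,b)\ge\beta(a-b)$ yields $\Lambda_v\ge0$. Thus $V_v$ is a majorant. Comparing \eqref{eq:verif} with $\E[V_{\tv}(0,0)]\le\E[\Pi]$ completes the proof.
\end{proof}

Put $\overline D=\sup_{v\in I}D_v$ and $\underline D=\inf_{v\in I}D_v$. These are the limits of $D_v$ along any sequences in $I$ tending to $1$ and to $0$. The next lemma shows that the insider never closes one side of the market by canceling.

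\begin{lem}\label{lem:open}
For $dt\otimes d\prob$-almost all points,
\[
\prob\big(D_{\tv}(Y_t,t)>p_t\,\big|\,\F^Y_t\big)>0\quad\text{and}\quad\prob\big(D_{\tv}(Y_t-1,t)<p_t\,\big|\,\F^Y_t\big)>0 .
\]
In particular, upward and downward jumps of $Y$ have positive $\F^Y$-intensities almost everywhere.
\end{lem}

\begin{proof}
By symmetry it suffices to treat the first inequality. Let $\Gamma$ be an $\F^Y$-predictable version of the set where it fails. The following statements hold almost everywhere on $\Gamma$, with $y=Y_t$ and $D=D_{\tv}$.

The nonnegative function $D(y,\cdot)-p(y,\cdot)$ vanishes at $t$, and so does its derivative. Since $\Lambda_{\tv}(y,\cdot)$ has zero density by \eqref{eq:slack}, and $\Lambda_{\tv}(y+1,\cdot)\ge0$,
\begin{equation}\label{eq:pdot}
\partial_tp(y)=\partial_tD(y)\le\beta\big(p(y)-D(y-1)\big)-\beta\big(D(y+1)-p(y)\big).
\end{equation}

Let $r^+$ and $r^-$ be the densities of the $\F^I$-compensators of the upward and downward price jumps, counted with their absolute sizes. Let $\theta$ be the intensity with which noise buys are canceled. Because $\Xi=0$, the insider does not buy across $(y,y+1)$, and she tops up a buy only if $D(y+1)=p(y+2)$. Hence
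\[
r^+\le\beta\big(D(y+1)-p(y)\big)-\theta\,\nabla p(y).
\]
She cancels a noise sale only if $D(y-1)=p(y)$. Together with \eqref{eq:grad}, this gives $r^-\ge\beta(p(y)-D(y-1))$.

The price is an $\F^Y$-martingale, so $\partial_tp(y)=\E[r^--r^+|\F^Y_t]$. These estimates and \eqref{eq:pdot} force $\theta=0$. Thus the upward jumps of $Y$ in $\Gamma$ occur exactly at the noise buys. Rationality of the price at jump times now gives
\[
\E\int 1_\Gamma\,(p_t-p_{t-})\,dZ^B_t=\E\int1_\Gamma\,(\tv-p_{t-})\,dZ^B_t=\beta\,\E\int1_\Gamma\,(\tv-p_t)\,dt=0 .
\]
The price jumps on the left are strictly positive, so $\Gamma$ is null. The last claim follows because a type with $D_{\tv}(Y_t,t)>p_t$ does not cancel noise buys.
\end{proof}

\begin{lem}\label{lem:support}
\begin{enumerate}[i)]
\item For every $\F^Y$-stopping time $T$, the conditional law of $\tv$ given $\F^Y_T$ has $0$ and $1$ in its support, a.s.\ on $\{T<1\}$.
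\item The insider never tops up.
\item For every $y$, the set $O_y=\{t\in(0,1):\prob(Y_t=y)>0\}$ is open and has full measure.
\end{enumerate}
\end{lem}

\begin{proof}
i) Suppose that $\tv\le1-\eta$ on an $\F^Y_T$-measurable subset $G$ of $\{T<1\}$ with positive probability, where $\eta>0$. Then $p_t\le1-\eta$ on $G$ after $T$. By Dini's theorem $p(y,\cdot)\to1$ uniformly as $y\to\infty$. So there is a highest level at which $Y$ spends positive time after $T$ with positive probability on $G$. By Lemma \ref{lem:open}, $Y$ jumps upward from this level with positive probability, a contradiction. The endpoint $0$ is symmetric.

ii) Let $T$ be the first jump from $y$ to $y+2$, and suppose $\prob(T<1)>0$. Since $\Xi=0$, we have $D_{\tv}(y+1,T)=p(y+2,T)$. By i), $T$ belongs to
\[
E=\{t:\underline D(y+1,t)=p(y+2,t)\}.
\]
As $T$ is the time of a noise order, it is a.s.\ a density point of $E$. Hence $Y$ spends positive time at $y+2$ during $E$. This contradicts the second inequality of Lemma \ref{lem:open}. Sales are symmetric.

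iii) The set is open because $Y$ has no fixed jump times. Almost surely, the interior of each sojourn at $y+1$ lies in $O_{y+1}$. So every jump to $y+1$ occurs in $O_{y+1}$ or at one of the countably many left endpoints of its components. By ii) and Lemma \ref{lem:open}, such jumps have positive rate at almost every time in $O_y$. Hence $O_y\setminus O_{y+1}$ is null, and likewise $O_y\setminus O_{y-1}$. Since the sets $O_y$ cover $(0,1)$, the claim follows.
\end{proof}

\begin{lem}\label{lem:harm}
The pricing rule satisfies \eqref{eq:harm}.
\end{lem}

\begin{proof}
Fix $y$, and put $\phi=p(y+1,\cdot)-\overline D(y,\cdot)\ge0$ and $h=\partial_tp(y+1,\cdot)+\beta\Delta\overline D(y,\cdot)$.

\smallskip\noindent\underline{Step 1:} \emph{$\phi-\int_0^\cdot h$ is nondecreasing on each component of $O_y$.} Every point of $O_y$ is interior to an interval $[a,b]\subset(0,1)$ on which $Y$ stays at $y$ with positive probability. By \eqref{eq:slack} and Lemma \ref{lem:support} i) at time $b$, there are types $v_n\to1$ with $\Lambda_{v_n}(y,[a,b])=0$. For these, $dD_{v_n}(y)\le-\beta\Delta D_{v_n}(y)\,dt$ on $(a,b)$. Now let $n\to\infty$.

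\smallskip\noindent\underline{Step 2:} \emph{$\phi(b-)=0$ at the right endpoint $b$ of each component.} Otherwise $\phi>0$ on some interval $[a,b)$ in the component. No type buys across $(y,y+1)$ during this interval.

Suppose $b<1$. While $Y=y$, its upward $\F^Y$-intensity is at most $\beta$. Since the price is a martingale, the downward intensity is then at most $(|\partial_tp(y)|+\beta)/\nabla p(y-1)$, which is integrable on $[a,b]$. So $Y$ stays at $y$ on $[a,b]$ with positive probability. This contradicts $b\notin O_y$.

Suppose $b=1$. With positive probability, $Y_a=y$, $\tv>\overline D(y,1-)$, and no noise order arrives after $a$. On this event $Y_1\le y$, and $D_{\tv}(Y_1,1-)\le D_{\tv}(y,1-)<\tv$ by \eqref{eq:grad}. Hence $V_{\tv}(Y_1,1-)>V_{\tv}(Y_1+1,1-)\ge0$, which contradicts \eqref{eq:slack}.

\smallskip\noindent\underline{Step 3:} Let $t<t'$ lie in different components $(a,b)$ and $(a',b')$. Steps 1 and 2 give $\phi(t)+\int_t^bh\le0$ and $\int_{a'}^{t'}h\le\phi(t')$. They also show that $h$ has a nonpositive integral over each component in between. Since $O_y$ has full measure, $\phi(t)+\int_t^{t'}h\le\phi(t')$.

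Thus $\overline D(y,\cdot)+\beta\int_0^\cdot\Delta\overline D(y,s)\,ds$ is nonincreasing on all of $O_y$. By Step 2, $\overline D(y,t)\to P(y+1)$ as $t\to1$ in $O_y$. So $\overline D$ is a bounded supersolution of the backward equation of $Z$. For almost all $t$ we obtain
\[
p(y+1,t)\ge\overline D(y,t)\ge\E[P(y+1+Z_{1-t})].
\]
The symmetric argument with $\underline D$ gives the reverse inequality for $p$, and continuity in time finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
For a rule of the form \eqref{eq:harm}, put $U_v(y,t)=\E[f_v(y+Z_{1-t})]$, where
\[
f_v(y)=\sum_{j>y}\big(v-P(j)\big)^++\sum_{j<y}\big(P(j)-v\big)^+ .
\]
When $f_v$ is finite, $\nabla f_v(y)+v$ is the point of $[P(y),P(y+1)]$ nearest to $v$. So $U_v$ is a majorant with $\Lambda=0$.

Suppose that a Markovian equilibrium exists, so that Lemma \ref{lem:harm} applies. Let $0<v<1$. Then $f_v$ is finite and not identically zero. As $P$ increases from $0$ to $1$ and $Z_{1-t}$ charges every integer, both inequalities in \eqref{eq:grad} are strict for $U_v$.

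From \eqref{eq:grad} and $V_v\ge0$ we get $V_v(\cdot,1-)\ge f_v$. Then \eqref{eq:verif} for the strategy $X=0$ gives $V_v(0,0)\ge U_v(0,0)$. So almost every type in $(0,1)$ earns at least $U_v(0,0)>0$ in equilibrium. By \eqref{eq:verif} for $U_v$, such a type never trades, and therefore earns nothing. Hence $\mu((0,1))=0$.

The converse is the construction of \cite{CX}, with one extra parameter so that every prior is covered. Choose $y^*\in\Z$ and $P(y^*)\in(0,1]$, with $P=0$ below $y^*$ and $P=1$ above it, such that $\E[P(Z_1)]=\mu(\{1\})$. Define $p$ by \eqref{eq:harm}. At the level $y$, type $1$ buys at the rate $\beta(p(y+1)/p(y)-1)$ and cancels each noise sale with probability $1-p(y-1)/p(y)$. Type $0$ acts symmetrically, using $1-p$.

The conditional laws of $Y$ are the Doob transforms of $Z$ by $p$ and $1-p$. Hence $Y$ has the law of $Z$, the strategy is admissible, and $\E[\tv\,|\,\F^Y_t]=p(Y_t,t)$. Type $1$ only buys and ends in $\{Y_1\ge y^*\}$, where $f_1=0$. Moreover $\nabla U_1(y)+1=p(y+1)$. So she attains the upper bound $U_1(0,0)$ in \eqref{eq:verif}. The same holds for type $0$.
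\end{proof}

\section{Limits of discrete time equilibria}\label{sec:limits}

We begin the proof of Theorem \ref{thm:main}. Discrete pricing rules need not converge as functions of the history. We therefore take limits of the data which describe the market from one tape entry to the next.

\subsection{The finite games}
Let $\mu_n\to\mu$ weakly, with each $\mu_n$ finitely supported in $[0,1]$. For $n>3\beta$, put $\epsilon=\beta/n$ and $\kappa_n=\kappa(1-1/n)$. The $n$-th game has $n$ periods. In each period a noise buy arrives, a noise sale arrives, or nothing happens, each with probability $\epsilon$. With the remaining probability the insider may buy, sell or pass. An attempt to cancel a noise order succeeds with probability $\kappa_n$. The public outcome of the period is $+$, $-$ or $0$.

Let the insider's mixed action depend on her type, the public history $h$ and the current event. Every history has positive probability. So the posterior $\pi^h$ and its mean $q^h$ are continuous functions of the strategy. After $h$, an order of sign $\sigma$ is filled at $q^{h\sigma}$, and cancellations take place at $q^h$.

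Given these prices, the value $J^h(v)$ of any type $v\in[0,1]$ is nonnegative and convex in $v$. It vanishes after the last period and satisfies
\begin{equation}\label{eq:dp}
J^h=\epsilon(\Psi^++\Psi^-)+\epsilon J^{h0}+(1-3\epsilon)\max\{J^{h0},G^+,G^-\},
\end{equation}
where
\[
G^\sigma=J^{h\sigma}+\sigma(v-q^{h\sigma})-c,\qquad \Psi^\sigma=J^{h\sigma}+\kappa_n\big(J^{h0}+\sigma(q^h-v)-J^{h\sigma}\big)^+ .
\]
The strategies which use only maximizing actions in \eqref{eq:dp} form a nonempty convex set, and this correspondence has a closed graph. Kakutani's theorem gives a fixed point. We fix one for each $n$.

The expected future profit after $h$ is then $w^h=\int J^h\,d\pi^h$. The market maker breaks even in each period. So the expected gross profit of the insider's own orders equals the expected loss of the uncanceled noise orders. Each such loss, and each gain from a cancellation, is at most $1$. Therefore
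\begin{equation}\label{eq:wbound}
0\le w^h\le2\beta .
\end{equation}

\subsection{States and stages}
Let $Q$ be the set of rationals in $(0,1)$. All spaces of measures carry the weak topology. A \emph{state} is a point $x=(t,\pi,J,w)$ of the compact metrizable space
\[
\mathcal X=[0,1]\times\mathcal P([0,1])\times[0,\infty]^Q\times[0,2\beta].
\]
We write $\pi^x,J^x,w^x$ for its coordinates and $q^x$ for the mean of $\pi^x$. A \emph{quote} is a point $z=(s,p,x^+,x^-)$ of $\mathcal Z=[0,1]^2\times\mathcal X^2$. It records a time, a cancellation price, and the states which follow a buy and a sale.

A history $h$ of length $k_0$ has the state $x^h=(k_0/n,\pi^h,J^h,w^h)$. Let $h_k$ be $h$ extended by zeros to length $k$. For $k_0<k\le n$ let
\[
z_k=\big(k/n,\;q^{h_{k-1}},\;x^{h_{k-1}+},\;x^{h_{k-1}-}\big).
\]
The \emph{stage} of $h$ is the tuple $(x^h,\nu,A,B,C,g)$ defined as follows.
\begin{itemize}
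\item $\nu=\frac1n\sum_k\delta_{z_k}$.
\item $A$ and $B$ are the laws, given $h$, of the type $v$ and of the sign $\sigma$ and quote $z$ of the next visible order. They are restricted to the events that this order comes from the insider and from a noise trader, respectively.
\item $C$ is the expected counting measure of the triples $(v,\sigma,z)$ for noise orders canceled before the next visible order.
\item $g_v(r)=(1-2\epsilon)^{k-k_0}J^{h_k}(v)$ for $v,r\in Q$, where $k=k_0\vee\lfloor nr\rfloor$.
\end{itemize}
By \eqref{eq:dp}, $g_v$ is nonincreasing. The measures have uniformly bounded mass, so stages lie in a compact metrizable space. Let $\mathcal G$ be the compact set of their limit points as $n\to\infty$, and let $\mathcal K$ be its projection on $\mathcal X$. By compactness, $\mathcal K$ contains every limit point of states as $n\to\infty$.

Consider an element of $\mathcal G$ with state $(t,\pi,J,w)$. For $s\in[t,1]$ and $v\in Q$ put
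\[
j_v(s)=e^{2\beta(s-t)}\Big(J(v)\wedge\inf_{r<s}g_v(r)\Big).
\]
Note that $j_v(t)=J(v)$. Let $\Sigma_s$ be $\pi$ minus the type marginal of $A+B$ restricted to times before $s$. Thus $j_v(s)$ and $\Sigma_s$ describe the value and the unnormalized belief when no new order has appeared. Call a quote $z$ \emph{regular} if $s\ge t$, the states $x^\pm$ belong to $\mathcal K$ and have time $s$, and
\begin{equation}\label{eq:regular}
J^{x^\sigma}(v)+\sigma(v-q^{x^\sigma})-c\le j_v(s)\qquad\text{for all }v\in Q,\ \sigma=\pm1 .
\end{equation}

\begin{lem}\label{lem:stage}
Every element of $\mathcal G$ has the following properties.
\begin{enumerate}[i)]
\item The time marginal of $\nu$ is Lebesgue measure on $[t,1]$. The type marginal of $A+B$ is at most $\pi$, and $C=0$ if $\kappa=0$. For each sign,
\[
(B+C)(dv,\sigma,dz)=\beta\,\Sigma_s(dv)\,\nu(dz).
\]
\item Under $A+B$, the conditional law of $v$ given $(\sigma,z)$ is $\pi^{x^\sigma}$. Moreover $\int(v-p)\,\Sigma_s(dv)=0$ for $\nu$-almost all $z$.
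\item $\displaystyle w=\int\big[\sigma(v-q^{x^\sigma})-c\big]\,dA+\int\sigma(p-v)\,dC+\int w^{x^\sigma}\,d(A+B)$.
\item Almost every quote is regular, both under $\nu$ and under $A$.
\item If $v\in Q$ and $J(v)<\infty$, then for $t\le s_1\le s_2\le1$,
\[
j_v(s_2)-j_v(s_1)\le-\beta\sum_\sigma\int1_{[s_1,s_2]}(s)\,\psi^\sigma_v(z)\,\nu(dz),
\]
where $\psi^\sigma_v(z)=J^{x^\sigma}(v)-j_v(s)+\kappa\big(j_v(s)+\sigma(p-v)-J^{x^\sigma}(v)\big)^+$.
\end{enumerate}
\end{lem}

\begin{proof}
Take a sequence of discrete stages converging to the given element. The first three claims in i) are immediate, and the displayed identity holds exactly in the finite games. For continuous $f\ge0$, the discrete versions of $s\mapsto\int f\,d\Sigma_s$ are monotone. Hence they converge along every sequence $s_n\to s$, for all $s$ outside a countable set. That set is $\nu$-null, so the identity passes to the limit.

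In the finite games, Bayes' rule gives, for continuous $f$ and $\varphi$,
\[
\int\varphi(\sigma,z)\Big[f(v)-\int f\,d\pi^{x^\sigma}\Big]d(A+B)=0,\qquad\int\varphi(\sigma,z)\,(v-p)\,d(B+C)=0 .
\]
The identity in iii) also holds there. All these integrands are continuous, so ii) and iii) follow.

Every quote in the support of $\nu$ or $A$ is a limit of discrete quotes $z_k$. Its states therefore belong to $\mathcal K$ and have time $s$. From \eqref{eq:dp} we have $J^{h_{k-1}}\ge(1-3\epsilon)G^\sigma$. For a rational $r<s$ and large $n$, monotonicity gives
\[
(1-2\epsilon)^{k-1-k_0}J^{h_{k-1}}(v)\le g_v(r),
\]
and the left side is always at most $J^h(v)$. Passing to the limit yields \eqref{eq:regular}, which proves iv).

Finally, \eqref{eq:dp} gives $J^{h_{k-1}}-(1-2\epsilon)J^{h_k}\ge\epsilon(\Psi^++\Psi^-)$. Multiply by $(1-2\epsilon)^{k-1-k_0}$ and sum over the periods between two rationals $t<r<r'$. If $J(v)<\infty$, the terms $\Psi^\pm$ are uniformly bounded. The argument used for i) then gives
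\[
g_v(r)-g_v(r')\ge\beta\sum_\sigma\int1_{[r,r']}(s)\,e^{-2\beta(s-t)}\big(\psi_v^\sigma(z)+j_v(s)\big)\,\nu(dz).
\]
Removing the exponential factor and using $j_v(t+)\le j_v(t)$ proves v).
\end{proof}

Let $x_0=(0,\mu,J_0,w_0)\in\mathcal K$ be a limit of the states of the empty histories. We relabel the corresponding subsequence.

\begin{lem}\label{lem:root}
The function $J_0$ is finite and convex on $Q$. Its continuous extension $\bar J:[0,1]\to[0,\infty]$ satisfies $\int\bar J\,d\mu\le w_0$.
\end{lem}

\begin{proof}
Let $J_n$ be the initial value function in the $n$-th game. It is convex and nonnegative, and $\int J_n\,d\mu_n\le2\beta$ by \eqref{eq:wbound}. Since $\mu$ charges all neighborhoods of $0$ and $1$, the $J_n$ are uniformly bounded on compact subsets of $(0,1)$. So they converge there, locally uniformly, to $\bar J$.

If $v_n\to0$ and $0<r<r'<1$, convexity gives
\[
\liminf J_n(v_n)\ge\bar J(r)+\frac{r}{r'-r}\big(\bar J(r)-\bar J(r')\big).
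\]
Let $r\to0$, and argue likewise at $1$. We find that $\liminf J_n(v_n)\ge\bar J(v)$ whenever $v_n\to v$ in $[0,1]$. Skorokhod's representation and Fatou's lemma give the claim.
\end{proof}

\section{Construction of the equilibrium}\label{sec:construction}

We use the following standard facts. A continuous surjection between compact metric spaces has a Borel right inverse. For finite kernels between standard Borel spaces, densities, disintegrations and Lebesgue decompositions can be chosen jointly measurable. A probability kernel is the image of Lebesgue measure under a jointly measurable map. See \cite[Chapter 1]{Kall} for the statements on kernels.

By the first fact we attach to each $x\in\mathcal K$, in a Borel way, an element of $\mathcal G$ with state $x$. All objects below depend measurably on $x$.

\subsection{The pricing rule}
Write $\nu(dz)=\int_t^1\nu_s(dz)\,ds$, where $\nu_s$ is carried by the quotes with time $s$. Choose a map $\zeta(x,s,\cdot)$ which sends Lebesgue measure on $[0,1]$ to $\nu_s$. Fix a Borel bijection $\iota$ from $\mathcal Z$ onto the Cantor set, and redefine $\zeta(x,s,u)=\iota^{-1}(u)$ for $u$ in that null set.

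The market maker starts in the state $x_0$. In the state $x$, he \emph{recognizes} an order $(s,\sigma,u)$ if the quote $\zeta(x,s,u)$ is regular and has time $s$. He then fills it at $q^{x^\sigma}$ and moves to the state $x^\sigma$. Any other order is filled at $1$ if it is a buy and at $0$ if it is a sale, and it leaves the state unchanged. The cancellation price is the price coordinate of $\zeta(x,s,u)$.

This defines a pricing rule. By Lemma \ref{lem:stage} iv), noise orders are a.s.\ recognized, whatever the insider does.

\begin{lem}\label{lem:upper}
Under this rule, the profit $\Pi$ of every admissible strategy satisfies $\E[\Pi\,|\,\tv]\le\bar J(\tv)$.
\end{lem}

\begin{proof}
For $v\in[0,1]$, let $\Pi(v)$ be the profit of the same trades when the asset pays $v$. Fix $v\in Q$, and let $R_s$ be $j_v(s)$ for the current state. Between tape entries $e^{-2\beta s}R_s$ is nonincreasing. At an entry, $R$ rises by at most $1+c$, by \eqref{eq:regular}. Hence $0\le R\le e^{2\beta}(J_0(v)+(1+c)N)$, where the number $N$ of entries is integrable.

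Consider the sum of $R$ and the accumulated profit. It does not rise at an own order: use \eqref{eq:regular} if the order is recognized, and the extreme price if it is not. At a noise order it rises by at most $\psi^\sigma_v(\zeta(x,s,u))$, whether or not that order is canceled. This bound is predictable and is dominated by a constant times $1+N$. By Lemma \ref{lem:stage} v), the change of $R$ between orders is at most minus its compensator. Therefore
\[
\E[\Pi(v)\,|\,\F^I_0]\le J_0(v),\qquad v\in Q .
\]
The left side is affine in $v$, so it is a.s.\ bounded by $\bar J$ on all of $[0,1]$. We may substitute $v=\tv$, which is $\F^I_0$-measurable.
\end{proof}

\subsection{The insider's strategy}
Fix a state $x=(t,\pi,J,w)$. Disintegrate $A,B,C$ with respect to $\pi$, obtaining measures $A_v,B_v,C_v$. Put $\gamma=dC/d(B+C)\in[0,\kappa]$ and
\[
\alpha_v(s)=\beta\sum_\sigma\int_t^s\!\!\int\big(1-\gamma(v,\sigma,z)\big)\,\nu_r(dz)\,dr .
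\]
Let $\Sigma_v(s)$ be $1$ minus the mass which $A_v+B_v$ gives to times before $s$. For $\pi$-almost all $v$, Lemma \ref{lem:stage} i) shows that the time marginal of $B_v$ is $\Sigma_v\,d\alpha_v$. Hence $d(e^{\alpha_v}\Sigma_v)=-e^{\alpha_v}dA_v$ in the time variable. Since $A_v+B_v$ has mass at most $1$, so does the measure $e^{\alpha_v(s)}A_v(d\sigma,dz)$.

On entering the state $x$, an insider of type $v$ draws a \emph{plan} $(\sigma,z)$ from this measure. With the remaining probability she has no plan. She cancels each noise order with probability $\gamma$, evaluated at her type and at the sign and quote of that order. If no new entry has appeared by the time of her plan, she places the planned order. Types in the exceptional $\pi$-null set do nothing.

The probability that no new entry appears before $s$ is
\[
e^{-\alpha_v(s)}\Big(1-\int_{[t,s)}e^{\alpha_v}\,dA_v\Big)=\Sigma_v(s).
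\]
So the next entry, and the cancellations before it, are distributed according to $A_v$, $B_v$ and $C_v$.

It remains to choose the label of her order. Take a $\nu$-null set $\mathcal N$ off which the quote marginal of $A$ is absolutely continuous with respect to $\nu$. If $z\in\mathcal N$, she uses the label $\iota(z)$. Otherwise she draws the label from the conditional law of $u$ given $\zeta(x,s,u)=z$, under $ds\,du$. In both cases her order is a.s.\ recognized and has the quote $z$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We claim that after each entry, the conditional law of $\tv$ given the entries so far is the belief in the current state. This holds initially. Suppose that it holds in the state $x$. Then the type, together with the sign and quote of the next entry, has the law $A+B$.

For $z\notin\mathcal N$, insider and noise orders have the same conditional law of the label given $(v,\sigma,z)$, and this law does not depend on $v$. For $z\in\mathcal N$ the label is a function of $z$. So the entry reveals nothing about $\tv$ beyond $(\sigma,z)$. By Lemma \ref{lem:stage} ii), the new posterior is $\pi^{x^\sigma}$. This proves the claim and Definition \ref{def:ext} i). Between entries the posterior is proportional to $\Sigma_s$ for all but countably many $s$. So the same lemma gives Definition \ref{def:ext} ii).

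By Lemma \ref{lem:stage} ii), we may rewrite iii) of that lemma as
\[
c\,|A|=\int\sigma(q^{x^\sigma}-v)\,dB+\int\sigma(p-v)\,dC+\int w^{x^\sigma}\,d(A+B)-w,
\]
where $|A|$ is the total mass of $A$. Sum this over the first $k$ stages and take expectations. The first two terms contribute at most the expected number $2\beta$ of noise orders. The other two telescope to at most $2\beta$. Letting $k\to\infty$, the expected number of own orders is at most $4\beta/c$. So the strategy is admissible.

Now sum Lemma \ref{lem:stage} iii) itself. The expected profit of the first $k$ stages differs from $w_0$ by at most $2\beta\,\prob(N\ge k)$, where $N$ is the number of entries. By dominated convergence the total expected profit is $w_0$. Lemmas \ref{lem:root} and \ref{lem:upper} show that no admissible strategy earns more.
\end{proof}

\section{Thin markets}\label{sec:thin}

We prove Theorem \ref{thm:thin}. By symmetry, assume that $p_0=\E[\tv]>m_1$. Let $m$ be the mean of $\rho$, and call the types in $[m_0,m_1]$ \emph{intermediate}.

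\subsection{The candidate}
The market starts in an \emph{upper phase}. There a downward jump of $Y$ switches it to a \emph{lower phase}, and an upward jump reveals that $\tv=1$. In the lower phase an upward jump switches it back, and a downward jump reveals that $\tv=0$.

A history consists of the past switching times and the current time $t$. For a function $f$ of the history, $\dot f$ is its derivative in the current time, and $f^*$ is its value after one more switch at the current time.

Let $H$ and $L$ be the posterior odds of types $1$ and $0$ against the intermediate types. Their initial values are $H_0=\mu_1/\mu_M$ and $L_0=\mu_0/\mu_M$. The price is
\[
p=\frac{H+m}{H+1+L}.
\]
In the upper phase the insider acts as follows.
\begin{itemize}
\item Intermediate types cancel every noise buy.
\item Type $0$ cancels every noise buy and sells at the rate $\beta(L^*/L-1)$.
\item Type $1$ cancels each noise sale with probability $1-H^*/H$.
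\end{itemize}
In the lower phase, exchange buys and sales, types $0$ and $1$, and $L$ and $H$.

After a value $e\in\{0,1\}$ is revealed, the price is $e$ and the insider cancels all noise orders. Jumps after revelation, and jumps of size two, never occur in equilibrium. At the instant of such a jump the price is $1$ if it is upward and $0$ if it is downward. Afterwards, a jump of the first kind is ignored, and one of the second kind is treated as a unit jump.

Let $J_0$ and $J_1$ now denote the continuation values of the extreme types. In the upper phase we require
\begin{equation}\label{eq:up}
\begin{aligned}
\dot H&=-\beta H^*,&\dot L&=-\beta(L^*-L),&L|_{t=1}&=0,\\
\dot J_0&=-\beta(p-p^*),&\dot J_1&=-\beta(1-p-J_1),&J_1|_{t=1}&=0,
\end{aligned}
\end{equation}
and in the lower phase
\begin{equation}\label{eq:low}
\begin{aligned}
\dot L&=-\beta L^*,&\dot H&=-\beta(H^*-H),&H|_{t=1}&=0,\\
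\dot J_1&=-\beta(p^*-p),&\dot J_0&=-\beta(p-J_0),&J_0|_{t=1}&=0.
\end{aligned}
\end{equation}
The equations for $H$ and $L$ are Bayes' rule between jumps. The extreme types are indifferent where they randomize precisely if the pair
\begin{equation}\label{eq:match}
(\beta U,W)=\begin{cases}(J_0,\;J_1+1-p)&\text{in the upper phase},\\(J_0+p,\;J_1)&\text{in the lower phase}\end{cases}
\end{equation}
does not change at a switch.

\begin{lem}\label{lem:system}
There is a constant $M$ such that, for all small $\beta$, the system \eqref{eq:up}--\eqref{eq:low} has a bounded solution starting from $(H_0,L_0)$ for which $(U,W)$ is continuous at switches. It satisfies $H,L>0$ for $t<1$, and
\begin{align*}
&1/M\le H\le M,\quad L\le M,\quad m_1+1/M\le p\le1-1/M&&\text{in the upper phase},\\
&H\le M\beta,\quad\beta/M\le p\le M\beta&&\text{in the lower phase}.
\end{align*}
\end{lem}

\begin{proof}
\noindent\underline{Step 1:} \emph{The limit system.} As $\beta\to0$, the upper phase will be a perturbation of
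\begin{equation}\label{eq:limit}
\dot H=0,\qquad\dot L=-m/U,\qquad\dot U=-p .
\end{equation}
Put $K=H+1+L=(1-m+L)/(1-p)$ and $R=H+m=pK$. Along \eqref{eq:limit}, both $R$ and $UK^{-R/m}$ are constant, and $UK$ decreases at the rate $R+m$. So $L$ reaches zero after the time $U\Phi(L,p)$, where
\[
\Phi(L,p)=\frac{K}{R+m}\Big[1-\big(1-L/K\big)^{1+R/m}\Big].
\]
For fixed $p$, the quantities $K/(R+m)$, $L/K$ and $R$ have positive derivatives in $L$. Hence $\partial_L\Phi>0$ for $L\ge0$.

\smallskip\noindent\underline{Step 2:} \emph{New variables.} Put $a=(U,W)$, and
\[
b=(J_1,\xi)\ \text{ in the upper phase},\qquad b=(J_0/\beta,H)\ \text{ in the lower phase},
\]
where $\xi=U\Phi(L,p)-(1-t)$. In the upper phase we recover $p=1-W+b_1$, then $L$ by inverting $\Phi$, and then $H$. In the lower phase,
\[
p=\beta(U-b_1),\qquad\beta L=\frac{H+m}{U-b_1}-\beta(1+H).
\]
In these variables the system reads
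\begin{equation}\label{eq:ab}
\dot a=F(t,a,b,b^*,\beta),\qquad\dot b=G(t,a,b,b^*,\beta),\qquad b|_{t=1}=0,
\end{equation}
with $a$ continuous at switches. The functions $F$ and $G$ depend on the phase and are smooth up to $\beta=0$.

In the lower phase both $F$ and $G$ contain a factor $\beta$. In the upper phase so does $G_1$. When $\beta=0$ and $b^*=0$, the upper phase equations reduce to \eqref{eq:limit}, so $G_2$ vanishes there.

Let $\bar a=(1/\Phi(L_0,p_0),\,1-p_0)$. Solve the equation for $a$ from $\bar a$, with $\beta=0$ and $b=0$, along any history. In both phases, define $p=1-W$ and define $L$ by $U\Phi(L,p)=1-t$. These follow \eqref{eq:limit} in the upper phase. In the lower phase $a$ is constant and $L$ decreases.

Thus $L$ and $R$ never increase, $p$ never decreases, and $0\ge d\log U\ge dL/m$. It follows that all these trajectories stay in one compact subset of $\{U>0,\ p_0\le p<1,\ L\ge0\}$. On a neighborhood of this set the change of variables is smooth, and $F,G$ have bounded derivatives of first and second order.

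\smallskip\noindent\underline{Step 3:} \emph{A contraction.} For bounded Borel functions $b$ of the history, let $\|b\|$ be the supremum norm with the component $\xi$ multiplied by $\beta^{1/2}$. Fix $a_0$ in a small closed square around $\bar a$.

Given $b$ with $\|b\|\le\beta^{3/4}$, solve the first equation of \eqref{eq:ab} forward from $a_0$ along each history. The total elapsed time is at most $1$, however many switches occur. So for small $\beta$, Gronwall's inequality keeps $a$ in the neighborhood of Step 2. For two inputs $b,b'$ it gives $|a-a'|\le M\beta^{-1/2}\|b-b'\|$. Here and below $M$ denotes constants independent of $\beta$.

Define a new function $b$ as $-\int_t^1G\,ds$, along the continuation with no further switch. Its components other than $\xi$ are at most $M\beta$, and for two inputs they differ by at most $M\beta^{1/2}\|b-b'\|$. In the upper phase $b^*$ is a lower phase value, so $|b^*|\le\|b\|$. Since $G_2$ vanishes for $(b^*,\beta)=0$, the new $\xi$ is at most $M\beta^{3/4}$, and for two inputs it differs by at most $M\|b-b'\|$. The map is therefore a contraction of the ball for small $\beta$.

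Its fixed point solves \eqref{eq:ab}, depends continuously on $a_0$, and tends to zero uniformly as $\beta\to0$. The initial odds equal $(H_0,L_0)$ exactly when
\[
a_0=\Big(\frac{1+b_2}{\Phi(L_0,p_0)},\;1-p_0+b_1\Big),
\]
with $b$ evaluated at the initial history. Brouwer's theorem gives a solution $a_0$ in the square.

\smallskip\noindent\underline{Step 4:} \emph{The bounds.} In the upper phase $\dot L=-m/U+o(1)<0$, so $L>0$ before time $1$. If the neighborhood in Step 2 is small enough, $p$ stays in a compact subset of $(m_1,1)$. Then $H(1-p)=p-m+pL$ bounds $H$ from below. In the lower phase, \eqref{eq:low} now gives $0<H\le M\beta$ for $t<1$, and $p=\beta(U-b_1)$ gives the bounds on the price.
\end{proof}

\subsection{Verification}

\begin{proof}[Proof of Theorem \ref{thm:thin}]
For small $\beta$, Lemma \ref{lem:system} shows that the prescribed rates are nonnegative and the prescribed probabilities lie in $[0,1]$. A switch has intensity $\beta H^*/H$ for type $1$, intensity $\beta L^*/L$ for type $0$, and intensity $\beta$ for every intermediate type. So $H$ and $L$ are the true posterior odds, and the price is rational. The $\F^Y$-intensity of switches is $\beta(H^*+1+L^*)/(H+1+L)$. It is bounded, so the strategy is admissible.

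For an intermediate type $v$, let $J_v$ be the expected remaining profit of her prescribed behavior. She only cancels, and always at a gain, so $0\le J_v\le2\beta$. After $e$ is revealed, put $J_v=\beta(1-t)|v-e|$ for all types. This is the most she can earn from then on, by canceling the noise orders on her favorable side.

By \eqref{eq:up}--\eqref{eq:match}, $J_0$ and $J_1$ are nonnegative. Moreover $J_1\le\beta$ in the upper phase and $J_0\le M\beta^2$ in the lower phase.

Consider the upper phase, and put $J_v^\dagger=\beta(1-t)(1-v)$. For small $\beta$, Lemma \ref{lem:system} and \eqref{eq:match} give the following comparisons.
\begin{itemize}
\item An own buy is never profitable: $J_v^\dagger+v-1\le J_v$.
\item For an own sale, $J_v^*+p^*-v\le J_v$, with equality for $v=0$.
\item Canceling a noise buy gives $J_v+p-v$. This is at least $J^\dagger_v$ for type $0$ and the intermediate types, and at most $J_v^\dagger$ for type $1$.
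\item Canceling a noise sale gives $J_v+v-p\le J_v^*$, with equality for $v=1$.
\item A top-up earns at most zero and does not change the continuation.
\end{itemize}
The mirror inequalities hold in the lower phase, where $J_0\le p\le M\beta$ and $p^*\ge m_1+1/M$.

So the prescribed actions are maximizing at every history. The equations for $\dot J_0$ and $\dot J_1$ compensate the gains from noise orders under these actions. For intermediate types the same holds by the definition of $J_v$. Therefore $J_{\tv}$ plus the accumulated profit is a supermartingale under every admissible strategy, and a martingale under the prescribed one. As $J_{\tv}\ge0$, no strategy earns more than its initial value.

Under the prescribed strategy, $J_{\tv}=0$ at time $1$. This is clear for intermediate types and after revelation. If the market ends in the upper phase, then $J_1=0$, and type $0$ has posterior probability zero because $L=0$. The lower phase is symmetric. Hence the prescribed strategy is optimal.
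\end{proof}

\begin{rem}
Trade in this equilibrium is not inconspicuous. The initial $\F^Y$-intensity of sales tends to $m\Phi(L_0,p_0)/(H_0+1+L_0)>0$ as $\beta\to0$. So, unlike in \cite{CX,LX}, total demand does not have the law of noise demand.
\end{rem}

\end{document}
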